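\documentclass[twocolumn]{article}
\usepackage[margin=0.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{When Seed Selection Meets Vertex Cover}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Seed selection for viral marketing becomes hard when a purchase may require several earlier purchases together. Hung et al.\ model this setting by the \emph{Social Item Graph (SIG)} and prove that the \emph{Social Item Maximization Problem (SIMP)} has no $n^{1-\epsilon}$-approximation unless P $=$ NP. In this paper, we give a simpler proof of their theorem. We turn a graph into an SIG on the same vertices, with one hyperedge per vertex, so that a vertex cover activates every node while an uncovered edge causes a deadlock. Adding isolated vertices then creates the gap. The proof needs no nodes that check constraints, never modifies a seed set, and relies only on the NP-completeness of Vertex Cover.
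\end{abstract}

\section{Introduction}

A customer may buy a product because her friends bought it, or because it goes with products she already owns. Hung et al.~\cite{Hung} express both effects by hyperedges between purchases, and ask for $k$ initial purchases that lead to the most purchases overall. Their main theorem states that, unless P $=$ NP, this problem cannot be approximated within $n^{1-\epsilon}$ for any $\epsilon>0$, where $n$ is the number of nodes.

Their proof has the same plan as an earlier and shorter one by Kempe et al.~\cite{Kempe} for general diffusion models. A first layer of nodes encodes choices, a second layer checks constraints, and a large third layer is activated when all checks succeed. The second layer has to be built, and it also has to be defended, since a seed placed on it passes a check without satisfying the constraint.

We show that this layer is unnecessary. For example, suppose that Alice buys a console only after she owns a game, and buys the game only after she owns the console. Unless the store gives her one of the two, she never gets either. Nor does she buy any accessory that requires both. Thus the two purchases themselves enforce the constraint ``one of us is a seed'', and no seed placed elsewhere can satisfy it. This is precisely the constraint that an edge imposes on a vertex cover.

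This paper makes the following contributions.
\begin{itemize}
\item We prove the theorem of Hung et al.\ in full, with no checking layer and no argument that relocates seeds.
\item The same proof shows that the theorem holds when every purchase has just one hyperedge that can trigger it. The constructions in~\cite{Hung,Kempe} rely on nodes with several alternative triggers.
\end{itemize}

Section~\ref{sec:related} discusses earlier proofs and the ideas we borrow. Section~\ref{sec:model} recalls the model, Section~\ref{sec:simp} states the problem and proves the theorem, and Section~\ref{sec:conclusion} concludes.

\section{Related Work}
\label{sec:related}

The closest work, and the simplest earlier proof we know, is by Kempe et al.~\cite{Kempe}. They prove $n^{1-\epsilon}$-inapproximability for general threshold and cascade models by a reduction from Set Cover, which carries over to SIMP. An element node is activated by any set node containing it, and many padding nodes are activated by all element nodes together. To read a cover off a seed set, seeds on elements must be traded for seeds on sets. Hung et al.~\cite{Hung} start from 3-SAT, and must in addition exclude seed sets that contain both literals of a variable. Table~\ref{tab:compare} compares these proofs with ours. The same ratio has been proved hard, with further machinery, for fractional incentives~\cite{Demaine}, for undirected graphs with small or majority thresholds~\cite{Bazgan}, and for hierarchical blockmodels~\cite{ST}.

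\begin{table*}[t]
\centering
\small
\caption{Comparison of three reductions that give the ratio $n^{1-\epsilon}$}
\label{tab:compare}
\begin{tabular}{|l|l|l|l|}
\hline
 & Hung et al.~\cite{Hung} & Kempe et al.~\cite{Kempe} & This paper\\ \hline
Starting problem & 3-SAT & Set Cover & Vertex Cover\\
Nodes encoding choices & literals & sets & vertices\\
Nodes checking constraints & variables, clauses & elements & none\\
Activation rules & OR and AND & OR and AND & AND\\
Seeds that must be relocated & on variables or clauses & on elements & none\\
Consistency argument & needed & none & none\\ \hline
\end{tabular}
\end{table*}

The link between vertex covers and the rule ``wait for all neighbors'' is also known. Lucchesi and Osborn~\cite{LO} use it to prove that finding a smallest key of a relation is NP-hard, and Chen~\cite{Chen} uses it for target set selection with unanimous thresholds. Both results concern minimizing the number of seeds. For maximization under this rule on undirected graphs, Bazgan et al.~\cite{Bazgan} obtain the ratio $n^{1-\epsilon}$ from the inapproximability of Independent Set. However, that argument rests on PCP machinery, and its objective leaves out the seeds, which SIMP counts.

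We take the padding from~\cite{Kempe} and the neighbor rule from~\cite{Chen,LO}. Our contribution is the observation that together they prove the theorem with no checking layer. No result of these papers is assumed below.

\section{Social Item Graph Model}
\label{sec:model}

We recall the model of~\cite{Hung}, first the graph and then the diffusion on it.

\subsection{Social Item Graph}

\begin{definition}
Let $G$ be a social network of customers and $I$ a set of items. A \emph{social item graph} $G_{SI}=(V_{SI},E_H)$ has \emph{purchases}, i.e., customer--item pairs, as its nodes. Each \emph{hyperedge} $\mathtt{U}\to\mathtt{v}$ in $E_H$ has a nonempty set $\mathtt{U}$ of source nodes, a destination node $\mathtt{v}$, and an activation probability. The customer of each source must be equal or adjacent in $G$ to the customer of $\mathtt{v}$.
\end{definition}

We use only one customer. The last condition then always holds, and nodes can be identified with items. Hence any set of hyperedges on any finite node set forms an SIG.

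\subsection{Diffusion Process}

At iteration $0$, exactly the nodes of a \emph{seed set} $\mathtt{S}$ are active. In the iteration after its last source becomes active, a hyperedge makes one attempt to activate its destination, and succeeds with its activation probability. Active nodes stay active. The \emph{total adoption} $\alpha(\mathtt{S})$ is the expected final number of active nodes, seeds included.

All our probabilities equal $1$. A non-seed is therefore active at iteration $t+1$ if and only if some hyperedge into it has all its sources active at iteration $t$.

\section{Social Item Maximization}
\label{sec:simp}

\begin{definition}
Given an SIG with $n$ nodes and a seed number $k$, SIMP asks for a set $\mathtt{S}$ of $k$ nodes that maximizes $\alpha(\mathtt{S})$. A \emph{$\rho$-approximation algorithm} runs in polynomial time and returns $k$ seeds whose total adoption is at least $1/\rho$ times the optimum.
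\end{definition}

A \emph{vertex cover} of a simple undirected graph is a set of vertices that meets every edge. The only outside result we use is that deciding whether a given graph has a vertex cover of a given size $k$ is NP-complete~\cite{Karp}. Supersets of covers are covers, so ``size $k$'' and ``size at most $k$'' give the same answer when $k$ is at most the number of vertices.

\subsection{Construction of the SIG}

Let $H$ be a graph with $n$ vertices and at least one edge. Let $\mathtt{X}$ be its set of non-isolated vertices, and let $N(\mathtt{v})$ be the set of neighbors of $\mathtt{v}$. The SIG $G_{SI}(H)$ has the vertices of $H$ as its nodes. Each node $\mathtt{v}$ receives exactly one hyperedge, of probability $1$:
\[
N(\mathtt{v})\to\mathtt{v}\ \text{ if }\mathtt{v}\in\mathtt{X},
\qquad
\mathtt{X}\to\mathtt{v}\ \text{ if }\mathtt{v}\notin\mathtt{X}.
\]

\begin{example}
Let $H$ consist of a path $\mathtt{a},\mathtt{b},\mathtt{c}$ and $97$ isolated vertices. The seed $\mathtt{b}$ activates $\mathtt{a}$ and $\mathtt{c}$, and then all other nodes, so $\alpha(\{\mathtt{b}\})=100$. The seed $\mathtt{a}$ leaves $\mathtt{b}$ and $\mathtt{c}$ waiting for each other, so $\alpha(\{\mathtt{a}\})=1$.
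\end{example}

\subsection{Hardness Results}

We first show that every seed set behaves in one of these two ways, and then derive the theorem.

\begin{lemma}
\label{lem:gap}
Let $\mathtt{S}$ be any seed set in $G_{SI}(H)$.
\begin{itemize}
\item If $\mathtt{S}$ is a vertex cover of $H$, then $\alpha(\mathtt{S})=n$.
\item Otherwise, $\alpha(\mathtt{S})<|\mathtt{X}|+|\mathtt{S}|$.
\end{itemize}
\end{lemma}

\begin{proof}
If $\mathtt{S}$ is a vertex cover, then $N(\mathtt{v})\subseteq\mathtt{S}$ for every $\mathtt{v}\in\mathtt{X}\setminus\mathtt{S}$. So all of $\mathtt{X}$ is active at iteration $1$, and every node is active at iteration $2$.

Otherwise, some edge $\mathtt{uv}$ has no endpoint in $\mathtt{S}$. Each endpoint is a source of the only hyperedge into the other, so each can be activated only strictly after the other. Hence neither is ever activated. Then $\mathtt{X}$ is never entirely active, so the only active nodes outside $\mathtt{X}$ are seeds. The bound follows.
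\end{proof}

\begin{theorem}[Hung et al.~\cite{Hung}]
\label{thm:main}
Let $\epsilon>0$. Unless $\mathrm{P}=\mathrm{NP}$, SIMP has no $n^{1-\epsilon}$-approximation algorithm.
\end{theorem}

\begin{proof}
We use such an algorithm to decide Vertex Cover. Take a graph $H$ with $m$ vertices and at least one edge, and $1\le k\le m$; all other instances are trivial. Add isolated vertices to $H$ until it has
\[
n=(2m)^{\lceil 1/\epsilon\rceil}
\]
vertices, which does not change the answer. Build $G_{SI}(H)$ and run the algorithm with seed number $k$ to obtain $\mathtt{S}$. Since $\epsilon$ is fixed, this takes time polynomial in $m$.

If $H$ has a vertex cover of size $k$, the optimum is $n$ by the first part of Lemma~\ref{lem:gap}. Therefore
\[
\alpha(\mathtt{S})\ \ge\ n^{\epsilon}\ \ge\ 2m\ \ge\ |\mathtt{X}|+|\mathtt{S}|,
\]
and by the second part, $\mathtt{S}$ is itself a vertex cover. If $H$ has no vertex cover of size $k$, then $\mathtt{S}$ is not one. Testing whether $\mathtt{S}$ is a vertex cover thus decides the instance, so P $=$ NP.
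\end{proof}

In these instances the optimum is either $n$ or less than $n^{\epsilon}$, so even estimating its value within $n^{1-\epsilon}$ is NP-hard. The exponent is best possible, because any nonempty seed set is an $n$-approximation, as noted in~\cite{Hung}.

\section{Conclusion}
\label{sec:conclusion}

In this paper, we derive the inapproximability of SIMP from one fact: two non-seeds that wait for each other are never activated. Such cycles replace the checking layer of the earlier, acyclic constructions, and with it the analysis of misplaced seeds. The resulting hard instances have one customer, deterministic diffusion, and a single hyperedge into each node.

\begin{thebibliography}{9}
\small

\bibitem{Bazgan}
C.~Bazgan, M.~Chopin, A.~Nichterlein, and F.~Sikora.
Parameterized approximability of maximizing the spread of influence in networks.
\emph{J. Discrete Algorithms}, 27:54--65, 2014. arXiv:1303.6907.

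\bibitem{Chen}
N.~Chen.
On the approximability of influence in social networks.
\emph{SIAM J. Discrete Math.}, 23(3):1400--1415, 2009.

\bibitem{Demaine}
E.~D. Demaine, M.~Hajiaghayi, H.~Mahini, D.~L. Malec, S.~Raghavan, A.~Sawant, and M.~Zadimoghadam.
How to influence people with partial incentives.
In \emph{WWW}, 2014. arXiv:1401.7970.

\bibitem{Hung}
H.-J. Hung, H.-H. Shuai, D.-N. Yang, L.-H. Huang, W.-C. Lee, J.~Pei, and M.-S. Chen.
When social influence meets item inference.
In \emph{KDD}, 2016. arXiv:1502.07439.

\bibitem{Karp}
R.~M. Karp.
Reducibility among combinatorial problems.
In \emph{Complexity of Computer Computations}, pages 85--103. Plenum, 1972.

\bibitem{Kempe}
D.~Kempe, J.~Kleinberg, and \'E.~Tardos.
Maximizing the spread of influence through a social network.
In \emph{KDD}, 2003. Journal version: \emph{Theory of Computing}, 11(4):105--147, 2015.

\bibitem{LO}
C.~L. Lucchesi and S.~L. Osborn.
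Candidate keys for relations.
\emph{J. Comput. Syst. Sci.}, 17(2):270--279, 1978.

\bibitem{ST}
G.~Schoenebeck and B.~Tao.
Beyond worst-case (in)approximability of nonsubmodular influence maximization.
\emph{ACM Trans. Comput. Theory}, 11(3), 2019. arXiv:1710.02827.

\end{thebibliography}

\end{document}
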